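# Loopy Belief Propagation: A Short Proof of Convergence by Dilation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ihler, Fisher and Willsky showed that loopy belief propagation converges when the pairwise potentials have sufficiently small dynamic range. The difficult step is to find the rate at which a message update contracts errors. We obtain this rate from a single identity, without solving an extremal problem. Two columns of the potential are moved apart as far as positivity allows, and the fact that an average lies between its extremes is applied to the new columns. This proves the convergence theorem for discrete and continuous variables, including existence and uniqueness of the fixed point. The same identity gives the nonlinear contraction inequality, and hence the error bounds for approximate message passing.

**Keywords:** belief propagation, convergence, dynamic range, Hilbert's projective metric, message errors

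## 1. Introduction

Belief propagation (BP) computes exact marginals on a tree, but on a graph with cycles its messages need not settle down. Ihler, Fisher and Willsky (2005), hereafter IFW, gave an easily checked condition under which they do. They measure the disagreement between two messages by the dynamic range of their ratio. On a logarithmic scale, disagreements at most add when messages are multiplied, and shrink when the product is integrated against a pairwise potential. BP converges if the shrinking outweighs the adding.

Nearly all of the work lies in finding the rate of shrinking. The log dynamic range is half of Hilbert's projective metric, and the rate is the contraction coefficient of Birkhoff (1957); Carli (2016) uses this metric to study BP on a single loop. Quoting Birkhoff's theorem would shorten the argument, but would only move the difficulty elsewhere. That theorem has several elementary proofs (Eveson and Nussbaum, 1995; Cohen and Fausti, 2023; Kritchevski, 2025; Peyré, 2025). Each one we know reaches the constant through an optimization or a sharp auxiliary inequality. We give a proof that needs neither, and we use no result from these papers.

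Section 2 fixes notation and Section 3 states what is proved. Section 4 treats a single message update. Section 5 applies the result to graphs with cycles and compares the argument with earlier ones.

## 2. Graphical Models

Consider a finite undirected graph in which node $t$ has neighbors $\Gamma_t$. Each variable takes values in a $\sigma$-finite measure space, so integrals include sums as a special case. The model is specified by measurable potentials $\psi_t(x_t)\ge 0$ on the nodes and $\psi_{ts}(x_t,x_s)=\psi_{st}(x_s,x_t)>0$ on the edges. A maximum over $(t,s)$ ranges over both orientations of every edge.

### 2.1 Belief Propagation

Starting from nonnegative messages $m^0_{ts}$, BP iterates

$$
m^{i+1}_{ts}(a)\propto\int\psi_{ts}(x,a)\,M^i_{ts}(x)\,dx,
\qquad
M^i_{ts}=\psi_t\prod_{u\in\Gamma_t\setminus s}m^i_{ut}.
\tag{1}
$$

The belief at $t$ is $M^i_t\propto\psi_t\prod_{u\in\Gamma_t}m^i_{ut}$. We identify messages that differ by a positive constant factor.

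A *run* is a sequence satisfying (1) in which all the integrals are finite and positive, and a *fixed point* is a constant run. Like IFW, we assume that the iteration is well defined; that is, we consider only runs, and suppose that one exists. The messages of a run are strictly positive for $i\ge1$.

### 2.2 Message Errors

Given two runs $m$ and $\hat m$, define for $i\ge 1$

$$
e^i_{ts}=\hat m^i_{ts}/m^i_{ts},\qquad
E^i_{ts}=\prod_{u\in\Gamma_t\setminus s}e^i_{ut},\qquad
E^i_t=\prod_{u\in\Gamma_t}e^i_{ut}.
$$

Thus $\hat M^i_{ts}=M^i_{ts}E^i_{ts}$, and $E^i_t$ is the error in the belief. The *dynamic range* of a positive function, of one variable or two, is

$$
d(e)=\sqrt{\sup e/\inf e}.
$$

It ignores constant factors, and the definition gives at once

$$
\log d(e_1e_2)\le\log d(e_1)+\log d(e_2).
\tag{2}
$$

If two messages or beliefs both integrate to one, or both equal one at a reference state, then their error satisfies $\inf e\le1\le\sup e$. In that case

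$$
\sup|\log e|\le2\log d(e).
\tag{3}
$$

Convergence in dynamic range therefore implies uniform convergence of the normalized log-messages.

## 3. Overview of Results

The main theorem of IFW, their Theorem 11, states that loopy BP converges if

$$
\max_{(t,s)}\sum_{u\in\Gamma_t\setminus s}\frac{d(\psi_{ut})^2-1}{d(\psi_{ut})^2+1}<1.
\tag{4}
$$

Their equation (13) improves this by first dividing each pairwise potential by single-node functions. We establish the following.

1. Either condition implies that a unique fixed point exists and that every run converges to it geometrically. The complete proof consists of Lemma 1, Theorem 2 and Theorem 4.
2. A change of variable in the proof of Theorem 2 gives the nonlinear contraction inequality, Theorem 8 of IFW (Section 4.3).
3. Their deterministic bounds for approximate messages and multiple fixed points follow by induction (Sections 5.3 and 5.4).

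The contribution is the proof. The contraction inequalities themselves are known.

## 4. Contraction of the Dynamic Range

In this section we fix one edge and omit subscripts. Let $M$ and $\hat M$ be nonnegative functions for which

$$
m(a)=\int\psi(x,a)M(x)\,dx,\qquad \hat m(a)=\int\psi(x,a)\hat M(x)\,dx
$$

are finite and positive, and put $e=\hat m/m$.

### 4.1 Potential Strength

We measure the strength of $\psi$ by

$$
\kappa=\sup_{x,y,a,b}\sqrt{\frac{\psi(x,a)\,\psi(y,b)}{\psi(x,b)\,\psi(y,a)}},
\qquad
\theta=\frac{\kappa-1}{\kappa+1}.
$$

Clearly $\kappa\le d(\psi)^2$, and $\kappa$ is unchanged when $\psi$ is divided by positive single-node functions.

We assume $\kappa<\infty$ on every edge. This loses nothing. An edge of infinite strength contributes $1$ to a sum in IFW's condition unless it is an entire connected component, and then its messages do not change after the first update.

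Fix two states $a$ and $b$. The supremum of $\psi(\cdot,a)/\psi(\cdot,b)$ is at most $\kappa^2$ times its infimum. Hence, for a suitable constant $c>0$, the columns $f=c\,\psi(\cdot,a)$ and $g=\psi(\cdot,b)$ satisfy

$$
1/\kappa\le f/g\le\kappa,
\qquad\text{or equivalently}\qquad
|f-g|\le\theta\,(f+g).
\tag{5}
$$

The constant cancels from the error, so $e(a)=\int f\hat M/\int fM$ and $e(b)=\int g\hat M/\int gM$. It follows that one update makes any error finite.

**Lemma 1.** *For any inputs $M$ and $\hat M$, we have $d(e)\le\kappa$.*

*Proof.* By (5), $\displaystyle \frac{e(a)}{e(b)}=\frac{\int f\hat M}{\int g\hat M}\cdot\frac{\int gM}{\int fM}\le\kappa^2$. $\square$

### 4.2 Contraction by Dilation

The second form of (5) says that $f$ and $g$ can be moved away from their midpoint by a factor $1/\theta$ before either becomes negative. We show that dilating the columns magnifies the log-error by at least the dilation factor. The dilated columns still only average the incoming error, so the original columns must contract it.

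**Theorem 2 (Linear contraction).** *If $\hat M=ME$ with $d(E)<\infty$, then*

$$
\log d(e)\le\theta\log d(E).
$$

*Proof.* Fix states $a,b$ and a number $\lambda\in(\theta,1)$. Define $P$ and $Q$ by

$$
f=P+\lambda Q,\qquad g=P-\lambda Q.
$$

By (5), $|Q|<P$. Hence $\alpha=\int QME/\int PME$ and $\beta=\int QM/\int PM$ lie in $(-1,1)$. For $0<z\le1$,

$$
\begin{aligned}
L(z)&:=\log\frac{\int(P+zQ)ME}{\int(P+zQ)M}-\log\frac{\int(P-zQ)ME}{\int(P-zQ)M}\\[4pt]
&\;=\log\frac{1+z\alpha}{1-z\alpha}-\log\frac{1+z\beta}{1-z\beta}
\;=\;\int_\beta^\alpha\frac{2z\,dw}{1-z^2w^2}.
\end{aligned}
\tag{6}
$$

The last expression gives $|L(\lambda)|\le\lambda|L(1)|$, because $1-\lambda^2w^2\ge1-w^2$. In the first expression both fractions are weighted averages of $E$, so $|L(1)|\le\log(\sup E/\inf E)$. Therefore

$$
\log\frac{e(a)}{e(b)}=L(\lambda)\le2\lambda\log d(E).
$$

Take the supremum over $a,b$ and let $\lambda\downarrow\theta$. $\square$

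### 4.3 The Nonlinear Bound

Theorem 2 is all that convergence requires. For the error bounds, we extract a finer estimate from (6). Let

$$
\Phi(k,r)=\frac{kr+1}{k+r}=k-\frac{k^2-1}{k+r},\qquad k,r\ge1.
$$

This function is symmetric, is nondecreasing in each argument, and takes values in $[1,k]$.

**Theorem 3 (Nonlinear contraction).** *Under the hypotheses of Theorem 2, $d(e)\le\Phi(\kappa,d(E))$. In particular, if $d(\psi)$ is finite,*

$$
d(e)\le\frac{d(\psi)^2d(E)+1}{d(\psi)^2+d(E)}.
$$

*Proof.* Keep the notation of (6), and write $\alpha=\tanh\hat h$, $\beta=\tanh h$ and $\ell=\log d(E)$. Since $L(1)=2(\hat h-h)$, we have $|\hat h-h|\le\ell$. The substitution $w=\tanh y$ gives

$$
L(\lambda)=\int_h^{\hat h}\frac{2\lambda\,dy}{1+(1-\lambda^2)\sinh^2y}.
$$

The integrand is positive, even and decreasing in $|y|$, so $L(\lambda)$ is at most its integral over $[-\ell/2,\ell/2]$. In the variable $w$ this interval is $[-\tau,\tau]$, where $\tau=\tanh(\ell/2)=(d(E)-1)/(d(E)+1)$. Thus

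$$
\log\frac{e(a)}{e(b)}\le\int_{-\tau}^{\tau}\frac{2\lambda\,dw}{1-\lambda^2w^2}=2\log\frac{1+\lambda\tau}{1-\lambda\tau}.
$$

Taking the supremum over $a,b$ and letting $\lambda\downarrow\theta$ yields $d(e)\le(1+\theta\tau)/(1-\theta\tau)=\Phi(\kappa,d(E))$. $\square$

## 5. Application to Graphs with Cycles

We now restore the subscripts, writing $\kappa_{ts}$ and $\theta_{ts}$ for the strengths of $\psi_{ts}$.

### 5.1 Convergence to a Unique Fixed Point

By the two properties of $\kappa$ noted in Section 4.1, the hypothesis below is implied by (4) and also by IFW's improved condition (13).

**Theorem 4 (BP convergence).** *Suppose that*

$$
\rho=\max_{(t,s)}\sum_{u\in\Gamma_t\setminus s}\theta_{ut}<1.
$$

*Then BP has exactly one fixed point $m^*$. With $C=\max_{(t,s)}\sum_{u\in\Gamma_t\setminus s}\log\kappa_{ut}$, every run satisfies*

$$
\log d(m^n_{ts}/m^*_{ts})\le C\rho^{\,n-2},\qquad n\ge2.
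$$

*The belief at $t$ satisfies the same bound multiplied by $|\Gamma_t|$.*

*Proof.* Compare any two runs. Lemma 1 and (2) give $\log d(E^1_{ts})\le C$. Theorem 2 and (2) give

$$
\log d(E^{i+1}_{ts})\le\sum_{u\in\Gamma_t\setminus s}\theta_{ut}\log d(E^i_{ut}).
\tag{7}
$$

By induction $\log d(E^i_{ts})\le C\rho^{\,i-1}$, and so by Theorem 2,

$$
\log d(e^n_{ts})\le C\rho^{\,n-2}.
\tag{8}
$$

To obtain a fixed point, take a run and normalize each message to equal one at a reference state. Apply (8) to this run and its shift $\hat m^i=m^{i+j}$, for every $j$. By (3), the functions $\log m^n_{ts}$ are uniformly Cauchy, so $m^n_{ts}/m^*_{ts}\to1$ uniformly for some positive $m^*_{ts}$. Uniform convergence of these ratios lets us pass to the limit in (1), so $m^*$ is a fixed point.

Applying (8) to $m^*$ and any other run proves the rate and uniqueness. The statement about beliefs follows from (2). $\square$

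The proof needs only that the linear recursion (7) decay geometrically. Convergence therefore also holds whenever the matrix of (7) has spectral radius less than one. Mooij and Kappen (2007) established the spectral radius criterion for finite state spaces.

### 5.2 Comparison with Earlier Proofs

The scheme of adding and contracting errors is due to IFW, and the Cauchy sequence argument is the usual one for contractions. The proofs differ in how they obtain the factor $\theta$.

IFW first prove the nonlinear bound. They reduce three unknown functions to two-valued ones, examine cases for the masses of the resulting sets, and solve a quadratic equation for the last parameter. A second-derivative calculation then gives the linear rate. Mooij and Kappen (2007) instead bound the Jacobian of the update in a quotient norm, uniformly over all messages.

Shorter routes come from the literature on positive operators. Birkhoff (1957) and Eveson and Nussbaum (1995) reduce to two dimensions and solve an extremal problem there. Cohen and Fausti (2023, Theorem 2.6) and Kritchevski (2025) prove forms of Theorem 3 by optimizing a rational function, and then use concavity. Two especially short arguments are the following.

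- Peyré (2025, Theorem 9.17) proves a sharp contraction bound in the variation seminorm, using an inequality for products of hyperbolic sines. He then integrates this bound along a segment between the two inputs.
- Tang and Zhang (2026, Lemma 2.2), working on random-cluster models, prove a moment inequality equivalent to Theorem 3. They bound a covariance by a function of two means, order the means, and complete a square in one variable. The inequality goes back to Karamata (see Lupaş, 1978). A further step is needed to pass from it to the linear rate.

The proof of Theorem 2 needs no extremal configuration, sharp auxiliary inequality or path of messages, and it does not pass through the nonlinear bound. The constant $(\kappa-1)/(\kappa+1)$ appears when the hypothesis is rewritten as (5). After that, the only estimates are $\lambda\le1$ and the fact that an average lies between its extremes.

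Two earlier ideas are close to this proof. For binary variables, the BP update has the familiar form $h\mapsto\operatorname{artanh}(\theta\tanh h)$, and Mooij and Kappen (2007, Section III) use the fact that its slope is at most $\theta$. Identity (6) shows that any two output states of any potential obey this same formula exactly, so it can be read as an explicit version of the classical reduction to two dimensions. The device of proving strict contraction by showing that a dilated map is still nonexpansive appears, for holomorphic maps, in Earle and Hamilton (1970).

### 5.3 Approximate Messages and Potentials

The remaining results do not assume $\rho<1$. Fix finite numbers $k_{ts}\ge\kappa_{ts}$; the choice made by IFW is $k_{ts}=d(\psi_{ts})^2$.

**Theorem 5 (Error bound).** *Let $m$ be a fixed point of BP. Let $\hat m^i$ be computed from potentials $\hat\psi_{ts}$ and $\hat\psi_t=\psi_t\eta_t$, where $d(\hat\psi_{ts}/\psi_{ts})\le\delta_1$ and $d(\eta_t)\le\delta_2$. Suppose also that each new message is multiplied by a distortion of dynamic range at most $\delta$. Define*

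$$
\upsilon^1_{ts}=\delta\delta_1k_{ts},\qquad
\epsilon^i_{ts}=\delta_2\prod_{u\in\Gamma_t\setminus s}\upsilon^i_{ut},\qquad
\upsilon^{i+1}_{ts}=\delta\delta_1\Phi(k_{ts},\epsilon^i_{ts}).
$$

*Then for $n\ge1$ we have $d(\hat m^n_{ts}/m_{ts})\le\upsilon^n_{ts}$, and the error in the belief at $t$ has dynamic range at most $\delta_2\prod_{u\in\Gamma_t}\upsilon^n_{ut}$.*

*Proof.* Replacing $\psi_{ts}$ by $\hat\psi_{ts}$ multiplies the integral in (1) by a factor between the infimum and supremum of $\hat\psi_{ts}/\psi_{ts}$. Thus $\hat m^{i+1}_{ts}$ is the exact update of the input $\hat\psi_t\prod_{u\in\Gamma_t\setminus s}\hat m^i_{ut}$, multiplied by a function of dynamic range at most $\delta\delta_1$.

Lemma 1 and (2) now give the case $n=1$. If the claim holds at step $i$, the input error has dynamic range at most $\epsilon^i_{ts}$ by (2), and Theorem 3 gives the claim at step $i+1$. The belief bound follows from (2). $\square$

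Theorems 14, 15 and 16 of IFW are the cases $\delta=\delta_1=\delta_2=1$, $\delta_1=\delta_2=1$ and $\delta=1$, respectively. Pointwise bounds follow from (3).

### 5.4 Distance Between Fixed Points

For exact BP, the edgewise recursion can be replaced by a scalar one. Put

$$
G(r)=\max_{(t,s)}\prod_{u\in\Gamma_t\setminus s}\Phi(k_{ut},r),\qquad
\epsilon^1=\max_{(t,s)}\prod_{u\in\Gamma_t\setminus s}k_{ut},\qquad
\epsilon^{i+1}=G(\epsilon^i).
$$

**Corollary 6 (Distance bound).** *For $n\ge2$, the belief error between any run and any fixed point satisfies*

$$
d(E^n_t)\le\prod_{u\in\Gamma_t}\Phi(k_{ut},\epsilon^{n-1}).
$$

*Between two fixed points, the same bound holds with $\epsilon^{n-1}$ replaced by the largest solution of $G(\epsilon)=\epsilon$.*

*Proof.* The function $G$ is continuous and nondecreasing on $[1,\infty)$, with values in $[1,\epsilon^1]$. In Theorem 5 with $\delta=\delta_1=\delta_2=1$, induction gives $\epsilon^i_{ts}\le\epsilon^i$, which proves the first claim. The sequence $\epsilon^i$ is nonincreasing and dominates every solution of $G(\epsilon)=\epsilon$, so it converges to the largest solution. Taking the run to be a second fixed point and letting $n\to\infty$ proves the second claim. $\square$

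These are Theorems 12 and 13 of IFW, with one correction. Their Theorem 12 is printed with the starting value $\epsilon^1=\max d(\psi_{ts})^2$, but a product is needed, as in the proof of their Theorem 11. For example, take binary variables on the complete graph with five nodes, with $\psi_t=1$ and $\psi_{ts}=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Messages initialized to $(1,0)$ become $(2,1)$ and then $(17,10)$. Against the uniform fixed point, $d(E^2_t)=(17/10)^2$, which exceeds the printed bound $(5/4)^4$.

## 6. Conclusions and Future Directions

The convergence condition of IFW has a direct explanation. Any two columns of a potential, suitably scaled, can be dilated by $1/\theta$ and remain nonnegative, and this forces the message update to contract errors by $\theta$. One identity expresses this fact on any state space, and also yields the nonlinear bound used for approximate message passing.

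The argument uses no information about the single-node potentials. The integrand in the proof of Theorem 3 is small when $|y|$ is large, which suggests a way to take strong local evidence into account, as Mooij and Kappen (2007) did for binary variables.

## Appendix A. An Algebraic Proof of Theorem 3

Nothing above depends on this appendix. It gives a proof without calculus for readers who want only the nonlinear bound. The first step is a known covariance estimate (Hössjer and Sjölander, 2021), also used by Tang and Zhang (2026). One application of the Cauchy–Schwarz inequality replaces the optimization over the means in the latter paper.

Put $r=d(E)$, and let $\langle\cdot\rangle$ denote the average under the density proportional to $gM$. Let $X$ and $Y$ be the functions $f/g$ and $E$, each scaled to have mean one. Then $e(a)/e(b)=\langle XY\rangle=1+\gamma$, where $\gamma$ is the covariance of $X$ and $Y$.

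Write $\inf X=1-p$, $\sup X=1+p'$, $\inf Y=1-q$ and $\sup Y=1+q'$, so that $p,p',q,q'\ge0$. Averaging the nonnegative functions $(\sup X-X)(Y-\inf Y)$ and $(X-\inf X)(\sup Y-Y)$ gives $\gamma\le p'q$ and $\gamma\le pq'$. Since $1+p'\le\kappa^2(1-p)$ and $1+q'\le r^2(1-q)$,

$$
(\kappa^2-1)(r^2-1)\ge(p'+\kappa^2p)(r^2q+q')\ge\left(r\sqrt{p'q}+\kappa\sqrt{pq'}\right)^2\ge(\kappa+r)^2\gamma.
$$

Adding $(\kappa+r)^2$ to both ends gives $(\kappa r+1)^2\ge(\kappa+r)^2\,e(a)/e(b)$, as required. $\square$

## References

G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227, 1957.

F. P. Carli. Modeling and estimation of discrete-time reciprocal processes via probabilistic graphical models. arXiv:1603.04419, 2016.

S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.

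C. J. Earle and R. S. Hamilton. A fixed point theorem for holomorphic mappings. In *Global Analysis*, Proceedings of Symposia in Pure Mathematics 16, pages 61–65, 1970.

S. P. Eveson and R. D. Nussbaum. An elementary proof of the Birkhoff–Hopf theorem. *Mathematical Proceedings of the Cambridge Philosophical Society*, 117:31–55, 1995.

O. Hössjer and A. Sjölander. Sharp lower and upper bounds for the covariance of bounded random variables. arXiv:2106.10037, 2021.

A. T. Ihler, J. W. Fisher III, and A. S. Willsky. Loopy belief propagation: Convergence and effects of message errors. *Journal of Machine Learning Research*, 6:905–936, 2005.

E. Kritchevski. Alignment in products of positive matrices and Birkhoff's contraction formula: an elementary direct derivation. arXiv:2512.10872, 2025.

A. Lupaş. On two inequalities of Karamata. *Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.*, 602–633:119–123, 1978.

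J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Transactions on Information Theory*, 53(12):4422–4437, 2007.

G. Peyré. Optimal transport for machine learners. arXiv:2505.06589, 2025.

P. Tang and Z. Zhang. Pairwise correlation bounds for the random-cluster model with cluster weight at most one. arXiv:2611.11993, 2026.
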